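# The Limits of K-Randomization: Parities of Long Records without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## 1 Outline of the results

In the k-randomization of Zhilyaev and Zeber [1], each of $N$ users sends $k$ independently randomized copies of an $L$-bit record, and all the copies are shuffled. We ask how much precision could be gained by sending any other $k$ messages, for example secret shares. The statistics are the parities of $t$ bits, for fixed $t$. Together with those of lower order, they determine the $t$-way marginals. Throughout, users have **no shared randomness** and the privacy level ($\lambda$ or $\epsilon$) is fixed.

- **Lower bound** (Theorem 5.1). Let $N$ be large and let records be long, meaning $L\ge N^{Ck^{2t+3}}$ with $C$ large. Under any private $k$-message protocol, unbiased estimates of the parities have average variance at least
$$(1-\eta)\,\frac{N L^t}{k\,(2\ln N)^t},$$
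where $\eta\to0$ as $C\to\infty$. Privacy may mean the expected ratio of [1], or $(\epsilon,\delta)$-privacy with $\delta\le L^{-2t}$. The known technique gives $k^t$ in place of $k$.

- **Matching example** (Theorem 4.2). For $k=N^{o(1)}$, the bound is attained, including its constant, by $k$ independent copies of one randomizer. In the $(\epsilon,\delta)$ case this also needs $\ln(1/\delta)=N^{o(1)}$. In this range, correlating a user's messages gains nothing asymptotically.

- **Bit flipping** (Corollary 5.2). In the same range, under the expected ratio, the procedure of [1] with its linear estimate is worse than the optimum by an asymptotic factor between $8^t$ and $16^t$.

- **Biased estimates** (Theorem 6.1). Suppose a population is shuffled in batches of $N$, all running the same protocol. The lower bound then holds for arbitrary estimates, up to a constant, as a bound on the population size.

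## 2 Theoretical setup

We write bits as signs. A **record** is a vector $x\in\{-1,1\}^L$, and a **collection** is $D=(x_1,\dots,x_N)$, with $N\ge2$.

**Definition.** In a **$k$-message protocol**, user $u$ applies a randomizer $R_u$ to $x_u$ and obtains $k$ messages from a countable set. Different users have independent coins. The **synthetic collection** $S$ lists all $kN$ messages in uniformly random order. The protocol is a **k-randomization** if each user sends $k$ independent outputs of one common randomizer $R$.

**Remark.** This is the private-coin shuffle model [2]. Messages may have any length. A user with fewer than $k$ messages can add blanks, which reveals nothing new.

For a set $A$ of $t$ coordinates, put $x_A=\prod_{i\in A}x_i$. Let $\phi(x)\in\mathbb R^d$ be the vector of all $d=\binom Lt$ such parities. For a uniform record $X$,
$$E\phi(X)=0,\qquad E\,\phi(X)\phi(X)^\top=\mathrm{Id}.$$

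We want to estimate $T(D)=\sum_u\phi(x_u)$. An estimate $\bar T(S)$ is **unbiased** if $E\bar T=T(D)$ for every $D$. Its variance per parity is
$$VAR=\max_D\ \frac1d\,E|\bar T-T(D)|^2 .$$
Here $|\cdot|$ is the Euclidean norm. The symbol $\preceq$ denotes the positive semidefinite order.

## 3 Differential Privacy

Let $D$ and $D_m$ range over ordered pairs of collections that differ in one record. A protocol has **expected ratio** at most $\lambda$ if, for every pair,
$$\sum_S P(S|D_m)\,\frac{P(S|D_m)}{P(S|D)}\le\lambda .\tag{3.1}$$
This is Rényi privacy of order 2. Formula (6.17) of [1] evaluates the left side for $k=1$ and the **unit pair**, in which $D$ consists of all-ones vectors and $D_m$ replaces one of them by its opposite.

A protocol is **$(\epsilon,\delta)$-private** if $P(S\in\mathcal E|D_m)\le e^\epsilon P(S\in\mathcal E|D)+\delta$ for every pair and every event $\mathcal E$.

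Our lower bounds use only the following property. For every pair and every function $\psi$ with values in $[0,1]$,
$$E[\psi(S)|D_m]\le\sqrt{\lambda\,E[\psi(S)|D]}+\delta .\tag{3.2}$$
Condition (3.1) implies it with $\delta=0$, by Cauchy–Schwarz. So does $(\epsilon,\delta)$-privacy with $\lambda=e^\epsilon$, because $\min(1,z)\le\sqrt z$.

**Remark.** A k-randomization can be produced by mixing $k$ independent one-message shuffles. Expected ratios multiply over independent shuffles, and mixing cannot increase them. For upper bounds it is therefore enough to treat one shuffle.

Correlated messages are powerful in general. They allow secure summation [3], and with enough of them any central mechanism can be simulated [4].

The closest lower bounds for limited $k$ search through all $k$-subsets of $S$ for one user's messages. In this way Chen, Ghazi, Kumar and Manurangsi [5, Lemma 1.8] show that, up to $\delta$, the law of those messages is at most $e^\epsilon(eN)^k$ times a fixed law. Asi et al. [6] use a similar search to find, up to logarithms, the number of messages needed for optimal mean estimation.

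For parities, this method leads to a variance bound of order $NL^t/(k\ln N)^t$. The property proved in [5] cannot give more: a user who discloses $k\log_2N$ random coordinates has that property and attains that variance. So our bound has the known order when $t=1$, and gains a factor $k^{t-1}$ when $t\ge2$.

Cheu and Ullman [7] prove lower bounds with no limit on $k$, for protocols that stay private when users drop out. Takagi and Liew [8] find the sharp constant for means with one message in the high-privacy regime. Repeated shuffles are used for mean estimation in [9].

## 4 K-randomization for long records

### 4.1 Estimating parities

Suppose $R$ multiplies the record, coordinate by coordinate, by a random sign vector $Z$ with exchangeable coordinates. Then $c=E Z_A$ does not depend on $A$. If $c\neq0$, an unbiased estimate and its variance are
$$\bar T=\frac1{kc}\sum_{y\in S}\phi(y),\qquad VAR=\frac Nk\Big(\frac1{c^2}-1\Big).\tag{4.1}$$
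In the asymptotic statements of this section, $t$ and $\lambda>1$ are fixed, $N/k\to\infty$, and $L\ge N^2$. We compare variances with
$$V_0=\frac{NL^t}{k\,(2\ln(N/k))^t}.$$

### 4.2 Bit flipping

The randomizer of [1] flips each bit with probability $q=1-p<1/2$, so $c=(p-q)^t$. Put
$$\Lambda=\Big(\frac{p^3+q^3}{pq}\Big)^L .$$

**Theorem 4.1.** *For all $N,k,L$, the largest expected ratio of bit-flipping k-randomization lies between $1+k(\Lambda-1)/N$ and $\exp\big(2k\Lambda^2/(N-1)\big)$.*

*Proof.* For the output laws $P,P'$ of any two records, $\sum_y P'(y)^2/P(y)\le\Lambda$. Equality holds for opposite records.

For the unit pair, the privacy ratio is the average of $\prod_{j\in\sigma}P'(S_j)/P(S_j)$ over all $k$-sets $\sigma$ of positions. The expected ratio is its second moment under $D$. With $\sigma,\sigma'$ independent and uniform, this equals
$$E\,\Lambda^{|\sigma\cap\sigma'|}\ge1+(\Lambda-1)E|\sigma\cap\sigma'|=1+k(\Lambda-1)/N .$$

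For the upper bound take one shuffle, with messages $y_u\sim P_u$ under $D$. Suppose the modification changes $P_1$ to $P_1+\Delta$. For $u\ge2$ put
$$\xi_u=\frac{P_u(y_1)}{P_1(y_1)}\cdot\frac{\Delta(y_u)}{P_u(y_u)} .$$
Multiplying the product law by $\xi_u$ puts $P_u$ in the first slot and $\Delta$ in slot $u$. Shuffling forgets the slots, so the privacy ratio equals $1+E[\xi_u|S]$ for each $u$. The $\xi_u$ are centered and orthogonal, and $E\xi_u^2\le2\Lambda^2$. Averaging over $u$ bounds the expected ratio of one shuffle by $1+2\Lambda^2/(N-1)$. $\square$

Hence the largest admissible $\ln\Lambda$ is between $(\frac12-o(1))\ln(N/k)$ and $(1+o(1))\ln(N/k)$. Since $(p-q)^{-2}=1+4/(\Lambda^{1/L}-1)$, formula (4.1) gives, for the best admissible $q$,
$$(8^t-o(1))\,V_0\le VAR\le(16^t+o(1))\,V_0 .\tag{4.2}$$

### 4.3 Choice of R

Let $\mathcal B=\{z:\sum_iz_i\ge\tau\sqrt L\}$ be a Hamming ball, and let $\pi$ be its uniform measure. With probability $\beta$ draw $Z$ uniformly from the cube. Otherwise draw it uniformly from $\mathcal B$. This is a cube version of the cap randomizer of [10], and we analyze it by the blanket argument of [11].

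**Theorem 4.2.** *Let $N/k\to\infty$ and $L\ge N^2$. For suitable $\beta$ and $\tau$, this k-randomization has expected ratio at most $\lambda$ and $VAR\le(1+o(1))V_0$. The same variance can be attained with $(\epsilon,\delta)$-privacy if $\epsilon>0$ is fixed and $k\ln(2/\delta)=N^{o(1)}$.*

*Proof.* Put
$$\beta=\frac1{\ln(N/k)},\qquad\pi_0=\frac{2k}{\beta^2N\ln\lambda}.$$
Choose $\tau$ so that a standard normal variable exceeds it with probability $\pi_0+L^{-1/2}$. The Berry–Esseen theorem gives $\pi\ge\pi_0$. Also $\tau^2=(2+o(1))\ln(N/k)$.

Consider one shuffle. Tell the observer which unmodified users drew from the ball, and what they sent. This can only increase the expected ratio. There remain $m\sim Bin(N-1,\beta)$ uniform messages, shuffled with the message of the modified user.

Let $f_x$ be the density of $R(x)$ relative to the uniform law, so that $\beta\le f_x\le1/\pi$. The remaining messages have joint density $\bar f_x=\frac1{m+1}\sum_if_x(y_i)$. With expectation under the uniform law,
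$$E\frac{(\bar f_{x'}-\bar f_x)^2}{\bar f_x}\le\frac{E(f_{x'}-f_x)^2}{\beta(m+1)}\le\frac2{\pi\beta(m+1)} .$$
Since $E\frac1{m+1}\le\frac1{\beta N}$, one shuffle has expected ratio at most $1+(\ln\lambda)/k$. So $k$ shuffles have expected ratio at most $\lambda$.

For $(\epsilon,\delta)$-privacy take instead $\pi_0=Ck^2\ln(2k/\delta)/(\beta N)$, with $C=C(\epsilon)$ large. The asymptotic value of $\tau$ is unchanged. Each of the two balls, around $x$ and around $x'$, contains $Bin(m,\pi)$ of the uniform messages and at most one more. By Chernoff's bound, except with probability $\delta/k$, we have $m\ge\beta N/4$ and both counts are within a factor $e^{\epsilon/2k}$ of $m\pi$. Then $\bar f_{x'}/\bar f_x\le e^{\epsilon/k}$. Composing the $k$ shuffles gives $(\epsilon,\delta)$-privacy.

It remains to compute $c$. Let $e_j(z)$ be the elementary symmetric polynomials, and $w=\sum_iz_i$. On sign vectors,
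$$we_j=(j+1)e_{j+1}+(L-j+1)e_{j-1}.$$
So the ratios $r_j=je_j/(we_{j-1})$ satisfy
$$r_1=1,\qquad r_{j+1}=1-\frac{j(L-j+1)}{w^2r_j}.$$
On $\mathcal B$ we have $L/w^2\le\tau^{-2}\to0$, so $r_j=1-o(1)$ uniformly for $j\le t$. Therefore $e_t\ge(1-o(1))(\tau\sqrt L)^t/t!$ on $\mathcal B$, and
$$c=\frac{1-\beta}{d}\,E[e_t(Z)\mid Z\in\mathcal B]\ge(1-o(1))\Big(\frac{\tau}{\sqrt L}\Big)^t .$$
Substituting in (4.1) finishes the proof. $\square$

## 5 Arbitrary k-message protocols

**Theorem 5.1.** *Fix $t\ge1$, $\lambda\ge1$ and $0<\eta<1$. There is a constant $C$ such that the following holds for every $k\ge1$. Suppose*
$$N\ge C,\qquad L\ge N^{Ck^{2t+3}},\qquad\delta\le L^{-2t}.\tag{5.1}$$
*Then, under every $k$-message protocol satisfying (3.2), every unbiased estimate has*
$$VAR\ge(1-\eta)\,\frac{NL^t}{k\,(2\ln N)^t}.$$

The proof takes the next four subsections. The main step, Lemma 1, shows that it suffices to guess the position of one of a user's messages, in place of all $k$.

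### 5.1 Choice of D

Let the records $X_1,\dots,X_N$ be independent and uniform. Let $Y_u$ be the messages of user $u$, listed in random order. We carry out the shuffle by choosing an independent uniform partition $(\sigma_1,\dots,\sigma_N)$ of the $kN$ positions into $k$-sets. We then write $Y_u$ into $\sigma_u$ from left to right.

Pick an independent uniform user $U$, and put $X=X_U$ and $\sigma=\sigma_U$. Call $\ell=(U,\sigma)$ the **label**. The number of possible labels is
$$B=N\binom{kN}{k}\le N(eN)^k .$$
Let $I$ be a uniform element of $\sigma$. Since $U$ is independent of $S$ and the partition, every position $j$ satisfies
$$P(j\in\sigma|S)=\frac1N,\qquad P(I=j|S)=\frac1{kN}.\tag{5.2}$$
Finally, put $H=E[\phi(X)|U,Y_U]$. Users are independent, so also $H=E[\phi(X)|S,\ell,I]$.

### 5.2 Reduction to a single message

The next lemma uses neither privacy nor any property of parities.

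**Lemma 1.** *Let $G\in\mathbb R^d$ be a bounded function of $(U,Y_U)$. Let $M\ge16k^2$ be an integer, and put $K=BN^2M$. Suppose that, for some $J>0$,*

- *$E|G|^4\le J^2$, and*
- *all eigenvalues of $E[GG^\top|U]$ are smaller than $JK^{-M-1}$.*

*Then*
$$E\big|E[G|S]\big|^2\le\frac kN\Big(E\big|E[G|S,I]\big|^2+\frac{27kJ}{\sqrt M}\Big).$$

*Proof.* We split $G$ into $k$ pieces, assigning each direction to the message that first makes it predictable. We then compare two labels that could both explain $S$. Their pieces turn out to be nearly orthogonal unless they belong to the same position.

**Splitting $G$.** For $0\le a\le k$, let $\mathcal F_a$ be generated by $U$ and the first $a$ messages of $Y_U$. Put $\Sigma_a=E[GG^\top|\mathcal F_a]$. This is a matrix martingale, and $E\operatorname{tr}\Sigma_a=E|G|^2\le J$.

For a threshold $b$, let $\Pi_a^-,\Pi_a^0,\Pi_a^+$ be the spectral projections of $\Sigma_a$ for the intervals
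$$[0,b/K),\qquad[b/K,b),\qquad[b,\infty).$$
Put $\omega_a=E\operatorname{tr}(\Pi_a^0\Sigma_a)$. The middle intervals for $b=JK^{-1},\dots,JK^{-M}$ are disjoint. So we can fix one of these thresholds with
$$\sum_{a=1}^k\omega_a\le kJ/M .$$
By hypothesis $\Pi_0^-=\mathrm{Id}$, and in particular $\omega_0=0$. Define
$$G_a=\Pi_{a-1}^-\Pi_a^+G\qquad(1\le a\le k).$$

Clearly $|G_a|\le|G|$. The vector $G_a$ lies in the range $V_a$ of $\Pi_{a-1}^-\Pi_a^+$. This subspace is determined by $\mathcal F_a$ and has dimension at most $\operatorname{tr}\Sigma_a/b$. Hence
$$E\big[\dim V_a\cdot|G|^2\big]\le E(\operatorname{tr}\Sigma_a)^2/b\le J^2/b .\tag{5.3}$$
Since $\Pi_a^+\Sigma_a\Pi_a^+\preceq\Sigma_a$, we also have
$$E[G_aG_a^\top|\mathcal F_{a-1}]\preceq\Pi_{a-1}^-\Sigma_{a-1}\Pi_{a-1}^-\preceq(b/K)\,\mathrm{Id}.\tag{5.4}$$

Now consider the remainder $G_*=G-\sum_aG_a$. Telescoping $\Pi_k^+=\sum_a(\Pi_a^+-\Pi_{a-1}^+)$ gives
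$$G_*=(\mathrm{Id}-\Pi_k^+)G+\sum_{a=1}^k\Big(\Pi_{a-1}^0\Pi_a^+G-\Pi_{a-1}^+\Pi_a^0G-\Pi_{a-1}^+\Pi_a^-G\Big).$$
Because $\Sigma_k=GG^\top$, the first term has squared length at most $b\le J/K$. For the other terms, conditioning on $\mathcal F_a$ gives
$$\begin{aligned}
E|\Pi_{a-1}^0\Pi_a^+G|^2&\le E\operatorname{tr}(\Pi_{a-1}^0\Sigma_a)=\omega_{a-1},\\
E|\Pi_{a-1}^+\Pi_a^0G|^2&\le\omega_a,\\
E|\Pi_{a-1}^+\Pi_a^-G|^2&\le(b/K)\,E\operatorname{rank}\Pi_{a-1}^+\le J/K .
\end{aligned}$$
Put $\theta=4k/\sqrt M\le1$. The triangle inequality yields
$$(E|G_*|^2)^{1/2}\le2k\sqrt{J/M}+(k+1)\sqrt{J/K}\le\theta\sqrt J .\tag{5.5}$$

**A second label.** Given $S$, draw $\ell'=(U',\sigma')$ from the conditional law of $\ell$, using fresh randomness. The law of $(S,\ell,\ell')$ is symmetric in the two labels. This is the usual replica device of Bayesian statistics.

All the objects above are functions of $(S,\ell)$. A prime denotes the same function of $(S,\ell')$. We set $V_a=\{0\}$ on message prefixes of probability zero. The quantity to be bounded is
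$$W=E\big|E[G|S]\big|^2=E\langle G,G'\rangle .$$

We use the following crude bound twice. The expectation of a nonnegative quantity involving $\ell'$ is at most the sum of the $B$ expectations obtained by substituting each fixed label for $\ell'$. Put
$$\xi=J\sqrt{B/K}=\frac J{N\sqrt M}.$$

First, substitute a fixed label, and condition on $U$, the partition, and the messages of all users other than $U$. If $\sigma\cap\sigma'=\emptyset$, this determines $G'$. The second moment matrix of $G$ is still $\Sigma_0\preceq(J/K)\mathrm{Id}$. By Cauchy–Schwarz, with the convention $0/0=0$,
$$E\big[|\langle G,G'\rangle|\,1_{\sigma\cap\sigma'=\emptyset}\big]\le\Big(E\Big[\frac{\langle G,G'\rangle^2}{|G'|^2}1_{\sigma\cap\sigma'=\emptyset}\Big]\Big)^{1/2}\sqrt J\le\xi .\tag{5.6}$$

Second, fix $a$ and $a'$. Let $\mathcal O$ be the event that the $a$-th position of $\sigma$ lies strictly to the right of the $a'$-th position of $\sigma'$. Substitute a fixed label and condition as before, and also on the first $a-1$ messages of $U$. This reveals every entry of $S$ to the left of the $a$-th position of $\sigma$. On $\mathcal O$ it therefore determines $V'_{a'}$.

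Users are independent, so (5.4) still holds under this conditioning. Summing over the fixed labels,
$$E\Big[\frac{|\operatorname{proj}_{V'_{a'}}G_a|^2}{\dim V'_{a'}}\,1_{\mathcal O}\Big]\le\frac{Bb}K .$$
We have $|\langle G_a,G'_{a'}\rangle|\le|\operatorname{proj}_{V'_{a'}}G_a|\,|G'|$. So Cauchy–Schwarz and (5.3) give
$$E\big[|\langle G_a,G'_{a'}\rangle|1_{\mathcal O}\big]\le\sqrt{Bb/K}\,\sqrt{J^2/b}=\xi .$$

Index the pieces by position. That is, let $G_{[j]}=G_a$ if $j$ is the $a$-th position of $\sigma$, and let $G_{[j]}=0$ if $j\notin\sigma$. Summing over $a,a'$ and using the symmetry of the labels, we obtain
$$\sum_{i\ne j}E|\langle G_{[i]},G'_{[j]}\rangle|\le2k^2\xi .\tag{5.7}$$

**Common positions.** Define
$$W_1=\sum_jE\langle G_{[j]},G'_{[j]}\rangle,\qquad W_2=\sum_jE\big[1_{j\in\sigma}\langle G,G'_{[j]}\rangle\big].$$
By (5.2), given $S$ and either label, the other label contains any specified position with probability $1/N$. So the event $\mathcal E=\{\sigma\cap\sigma'\ne\emptyset\}$ has conditional probability at most $k/N$. For real functions $f$ of $(S,\ell)$ and $g$ of $(S,\ell')$, it follows that
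$$E[|fg|1_{\mathcal E}]\le\frac kN(Ef^2)^{1/2}(Eg^2)^{1/2}.\tag{5.8}$$

Outside $\mathcal E$ we use (5.6). On $\mathcal E$ we expand
$$\langle G,G'\rangle=\sum_{i,j}\langle G_{[i]},G'_{[j]}\rangle+\langle G_*,G'\rangle+\langle G-G_*,G'_*\rangle .$$
The terms with $i=j$ vanish outside $\mathcal E$. Thus (5.5), (5.7) and (5.8) give
$$W\le W_1+3k^2\xi+3\theta kJ/N .\tag{5.9}$$

Next, expand $G=\sum_iG_{[i]}+G_*$ in $W_2$. The contribution of $G_*$ has absolute value at most
$$\Big(\sum_jE\big[1_{j\in\sigma\cap\sigma'}|G_*|^2\big]\Big)^{1/2}\Big(\sum_jE\big[1_{j\in\sigma}|G'_{[j]}|^2\big]\Big)^{1/2}\le\sqrt{\frac{k\theta^2J}N}\sqrt{\frac{kJ}N}.$$
Together with (5.7), this shows
$$W_1-W_2\le2k^2\xi+\theta kJ/N .\tag{5.10}$$

Finally, put $\mu_j=E[G|S,j\in\sigma]$ and $\nu_j=E[G_{[j]}|S,j\in\sigma]$. The labels are independent given $S$, so
$$2W_2-W_1=\frac1{N^2}\sum_jE\big[2\langle\mu_j,\nu_j\rangle-|\nu_j|^2\big]\le\frac1{N^2}\sum_jE|\mu_j|^2 .$$
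Since $\mu_j=E[G|S,I=j]$, the right side equals $\frac kNE|E[G|S,I]|^2$ by (5.2).

Write $W_1=(2W_2-W_1)+2(W_1-W_2)$ and apply (5.9) and (5.10). The total error is
$$7k^2\xi+\frac{5\theta kJ}N=\frac kN\cdot\frac{27kJ}{\sqrt M}.\qquad\square$$

### 5.3 What privacy allows a single message to reveal

We need Major's multivariate Hoeffding inequality [12, Theorem 1]. In our notation it gives a constant $\kappa\ge1$, depending only on $t$, such that for a uniform record $X^*$, every unit vector $v$ and every $w\ge0$,
$$P\Big(\langle v,\phi(X^*)\rangle^2>\frac{(2w)^t}{t!}\Big)\le\kappa e^{-w}.\tag{5.11}$$

**Lemma 2.** *If (3.2) holds with $\delta\le d^{-2}$, then*
$$E\big|E[H|S,I]\big|^2\le\frac{2^t}{t!}\big(\ln(\kappa\lambda N)+2t\big)^t+1,\tag{5.12}$$
$$\big(E|H|^4\big)^{1/2}\le\frac{2^t}{t!}\big(\ln(\kappa\lambda B)+4t\big)^t+1.\tag{5.13}$$

*Proof.* Replacing $X_U$ by a fresh uniform record keeps the law of $S$ and makes it independent of $X$. Average (3.2) over this replacement and use Jensen's inequality. For every $\psi(x,S)\in[0,1]$ we get
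$$E\psi(X,S)\le\sqrt{\lambda\,E\psi(X^*,S)}+\delta,\tag{5.14}$$
where $X^*$ is uniform and independent of $S$.

Let $v_j(S)$ be a unit vector along $E[H|S,I=j]$, and put $Z=\langle v_I,\phi(X)\rangle$. Then $E[Z|S,I]=|E[H|S,I]|$. So the left side of (5.12) is at most $EZ^2$.

Put $z=(2w)^t/t!$. Since $I$ is uniform on a set of $k$ positions, $P(Z^2>z\,|\,X,S)$ is at most
$$\psi(X,S)=\min\Big(1,\ \frac1k\,\#\{j:\langle v_j,\phi(X)\rangle^2>z\}\Big).$$
There are $kN$ positions, so $E\psi(X^*,S)\le\kappa Ne^{-w}$ by (5.11). Hence (5.14) gives
$$P(Z^2>z)\le\min\big(1,\sqrt{\kappa\lambda Ne^{-w}}\big)+\delta .$$
The minimum equals $P(\ln(\kappa\lambda N)+2\rho>w)$, where $\rho$ is a standard exponential variable. Since $Z^2\le d$, integrating over $z$ gives
$$EZ^2\le\frac{2^t}{t!}E\big(\ln(\kappa\lambda N)+2\rho\big)^t+\delta d .$$
Minkowski's inequality and $(E\rho^t)^{1/t}\le t$ yield (5.12).

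For (5.13), take one unit vector for each of the $B$ labels, along the corresponding value of $H=E[\phi(X)|S,\ell]$. Let $\psi$ indicate that at least one of the $B$ squared inner products exceeds $z$. For $Z=\langle v_\ell,\phi(X)\rangle$, the same argument gives
$$E|H|^4\le EZ^4\le\Big(\frac{2^t}{t!}\Big)^2E\big(\ln(\kappa\lambda B)+2\rho\big)^{2t}+\delta d^2 .$$
This implies (5.13). $\square$

### 5.4 Lower bound on the variance

*Proof of Theorem 5.1.* Constants below depend only on $t,\lambda,\eta$. Let $J$ be the right side of (5.13), so that $J=O((k\ln N)^t)$. Choose $M\ge16k^2$, with $M=O(k^{2t+2})$, large enough that
$$\frac{27kJ}{\sqrt M}\le\frac\eta4\cdot\frac{(2\ln N)^t}{t!}.$$
Then $\ln K=O(k\ln N)$. Since $d\ge L$, assumption (5.1) with $C$ large gives $\sqrt d>NK^{M+1}$.

We now discard the few directions that the protocol favors, as in the private-coin lower bounds of [13]. Let $Q$ be the orthogonal projection that removes the top $\lfloor\sqrt d\rfloor$ eigenvectors of $E\,HH^\top$, and put $G=QH$. The trace of $E\,HH^\top$ is at most $J$, so
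$$E[GG^\top|U]\preceq N\,E\,GG^\top\preceq\frac{NJ}{\sqrt d}\,\mathrm{Id}.$$
Thus Lemma 1 applies. Combining it with (5.12), for large $N$,
$$W=E\big|E[G|S]\big|^2\le\Big(1+\frac\eta2\Big)\frac kN\cdot\frac{(2\ln N)^t}{t!}.\tag{5.15}$$

Let $\bar T$ be unbiased with finite variance. Then $E\,\bar T\phi(X)^\top=\mathrm{Id}$ and $E|\bar T|^2\le d(VAR+N)$. Therefore
$$d-\sqrt d\le\operatorname{tr}Q=E\langle\bar T,Q\phi(X)\rangle=E\big\langle\bar T,E[G|S]\big\rangle\le\sqrt{d\,(VAR+N)\,W}.$$
So $VAR\ge(\sqrt d-1)^2/W-N$. As $C\to\infty$ in (5.1), we have $d\,t!/L^t\to1$, and $N$ becomes negligible beside $NL^t/(k(2\ln N)^t)$. The theorem follows from (5.15). $\square$

Combining this with Theorem 4.2 and (4.2) determines the optimum.

**Corollary 5.2.** *Fix $t$ and $\lambda>1$. Let $N\to\infty$ with $k=N^{o(1)}$ and $\ln L/(k^{2t+3}\ln N)\to\infty$. Among $k$-message protocols with expected ratio at most $\lambda$, the least variance of an unbiased estimate is*
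$$(1+o(1))\,\frac{NL^t}{k\,(2\ln N)^t},$$
*and a k-randomization attains this asymptotic value. Bit flipping with the estimate (4.1) is worse by a factor between $8^t-o(1)$ and $16^t+o(1)$.*

*The optimum is the same under $(\epsilon,\delta)$-privacy if $\epsilon>0$ is fixed, $\delta\le L^{-2t}$ and $\ln(1/\delta)=N^{o(1)}$.*

**Remark.** Under the expected ratio and (5.1), both randomizers remain optimal up to a constant for $k\le N^{1-\gamma}$, with $\gamma>0$ fixed.

**Remark.** A trusted curator adding Gaussian noise attains $VAR=O(L^t)$ at expected ratio $\lambda$. When $L$ is large enough in terms of $N$, Theorem 5.1 shows that this precision requires $k=\Omega(N/\ln^tN)$. The subset-search method gives only $k=\Omega(N^{1/t}/\ln N)$.

**Remark.** Some restrictions on $\delta$ and $L$ are necessary. Publishing each record with probability $\delta$ is $(0,\delta)$-private and gives $VAR\le N/\delta$. For fixed $L$ and $k=1$, Theorem 4.1 allows $q=N^{-\Omega(1)}$, and then $VAR=N^{1-\Omega(1)}$.

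## 6 Biased estimates from many batches

For records this long, one batch of $N$ users says little about a typical parity. Precision has to come from collecting many batches, and in that setting we can drop unbiasedness.

Let $n=mN$ records be drawn independently from an unknown distribution $P$. They are split into $m$ batches of size $N$. Every batch runs the same protocol with fresh coins and is shuffled separately. An analyst who sees all $m$ outputs is **$\alpha$-accurate** if, for every $P$ and every $t$-set $A$, the estimate of $E_Px_A$ is within $\alpha$ with probability at least $2/3$.

**Theorem 6.1.** *Fix $t$ and $\lambda>1$. Assume (5.1) with $C$ large enough, and let $0<\alpha\le1/9$. For every $k$-message protocol satisfying (3.2), an $\alpha$-accurate analyst needs*
$$n=\Omega\Big(\frac{L^t}{\alpha^2k\ln^tN}\Big).$$
*If $k\le N^{1-\gamma}$ with $\gamma>0$ fixed and $N$ large, a k-randomization with expected ratio at most $\lambda$ attains this order.*

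*Proof.* For the upper bound, use Theorem 4.2 and average (4.1) over the batches. The resulting estimate of $E_Px_A$ has variance at most $(1+VAR/N)/n$. Chebyshev's inequality finishes this part.

For the lower bound, take $Q,G,J,W$ from Section 5.4, with $\eta=1/2$. Let $\mathbf e_A$ denote the coordinate vectors of $\mathbb R^d$. By Markov's inequality, some $A$ satisfies all three of
$$|(\mathrm{Id}-Q)\mathbf e_A|^2\le\frac4{\sqrt d},\qquad E\big(E[G_A|S]\big)^2\le\frac{4W}d,\qquad EG_A^2\le\frac{4J}d .$$

Write $\langle Q\mathbf e_A,\phi(x)\rangle=x_A-r(x)$. Under the uniform law $Er=0$ and $Er^2\le4/\sqrt d$. By (5.11), $Er^6=O(d^{-3/2})$.

Let $f$ be the function $x_A-r1_{|r|\le1}$ minus its mean. Then
$$|f|\le3,\qquad E[fx_A]\ge\tfrac34,\qquad E\big(f-(x_A-r)\big)^2\le Er^6=O(d^{-3/2}).$$
Let $P$ have density $1+3\alpha f$ relative to the uniform law. Then $E_Px_A>2\alpha$. An $\alpha$-accurate analyst therefore distinguishes $P$ from the uniform law with advantage at least $1/3$.

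Under the uniform law, put $\zeta_u=E[f(X_u)|Y_u]$. These variables are independent and centered, and $E(\zeta_U-G_A)^2=O(d^{-3/2})$. The likelihood ratio of one batch is
$$E\Big[\prod_u(1+3\alpha\zeta_u)\,\Big|\,S\Big]=1+3\alpha N\,E[\zeta_U|S]+E[\Delta|S],$$
where $\Delta$ collects the products of two or more of the terms $3\alpha\zeta_u$.

Put $s=9\alpha^2\sum_uE\zeta_u^2=O(\alpha^2NJ/d)$, which is at most 1 by (5.1). The products are orthogonal, so $E\Delta^2\le e^s-1-s\le s^2$. The $\chi^2$-divergence of one batch is thus
$$\chi^2=O\Big(\alpha^2N^2\Big(\frac Wd+\frac1{d^{3/2}}+\frac{J^2}{d^2}\Big)\Big)=O\Big(\frac{\alpha^2Nk\ln^tN}{d}\Big),$$
by (5.15) and (5.1).

Total variation $1/3$ between the outputs of $m$ batches requires $(1+\chi^2)^m-1\ge4/9$. Hence $m=\Omega(1/\chi^2)$, which is the claimed bound on $n=mN$. $\square$

## 7 Open questions

Our proof needs $\ln L$ to be at least a polynomial in $k$ times $\ln N$. Does the bound for $t\ge2$ hold when $L$ is only polynomial in $kN$?

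Does it hold with shared randomness? Lemma 1 no longer applies directly, because all users could then concentrate on the same random directions.

Finally, can $\ln N$ be replaced by $\ln(N/k)$ in Theorem 5.1 when $k=o(N)$? Theorem 4.2 would then be sharp throughout that range.
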